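# Constant-Step Hedge Clears Pricing Games with Two-Sided Learning and Complements

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive market is expected to find its clearing prices although no participant computes them. Skoulakis (2025) derived this from no-swap regret learning in a market with one good and passive buyers, and left open whether the simpler Hedge algorithm does the same. We answer this question for constant step sizes, in a much larger class of markets. Each trader posts one price from a finite grid of profitable prices, and the market executes the set of offers with the largest surplus under an *arbitrary* valuation. This covers double auctions in which the buyers also learn, assignment markets, and complementary goods.

We prove that if all traders run full-feedback Hedge with any constant step sizes, then almost surely, from some round on, the allocation is efficient and all trades occur at one fixed maximal vector of clearing prices. Every such vector is reached with positive probability. No-swap regret does not guarantee clearing in these markets. The general theorem gives no rate. For double auctions with a unique clearing price, we show that the standard tuning for horizon $T$ leaves only $O(\sqrt T)$ non-clearing rounds, at any fixed confidence level.

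## 1 Introduction

In Smith's classical experiments [20], buyers and sellers who know only their own values and costs quote prices repeatedly, and trade settles near the point where supply meets demand. Skoulakis [19] proposed online learning as an explanation of this law. In his pricing game, sellers of one good post prices to passive buyers, and every correlated equilibrium trades at the highest clearing price. No-swap regret sellers therefore reach that price on average over time. He also showed that no-regret alone is insufficient, observed that Hedge nevertheless converges in experiments, and left a proof as an open problem.

This explanation depends on the buyers being passive. Suppose that they quote prices too. If all sellers ask too much and all buyers bid too little, then nobody can trade by deviating alone, and nobody has any regret. The same trap appears when two sellers offer complementary goods. Leaving it takes a *joint* move, which guarantees about individual regret cannot supply.

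**Question 1.** *Can independent learners clear a market in which both sides learn, or in which goods are complements? Do prices eventually stop moving?*

**Our Contribution and Techniques** We study a general pricing game (Definition 2). Each trader posts one price from a finite grid and strictly prefers trading at any of these prices to not trading. The market executes the set of offers with the largest surplus, breaking ties by a fixed rule. The valuation that defines this surplus is unrestricted.

**Informal Theorem** *Let all traders run Hedge with constant step sizes and full feedback on realized prices. Almost surely, after finitely many rounds, the efficient set of traders trades in every round at fixed clearing prices. The possible limits are exactly the maximal clearing vectors.*

In the game of [19], the limit is the highest clearing price. In the double auction it is a single price at which supply equals demand. Both statements assume that a clearing price exists. In assignment markets, the limit is within one tick of a competitive equilibrium. In pay-as-bid package auctions with profit-target bids, it lies in the core and is bidder-optimal up to one tick.

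The reason is that Hedge keeps experimenting while it earns nothing. A shut-out trader occasionally posts a low price, and its potential partners then see that low prices of their own would have paid. This turns a rare joint move into a frequent one.

The difficulty is to show that the process ends. Shut-out traders are indifferent among their prices, the others exploit this, and the game has improvement cycles once such indifferent moves are allowed (Example 2). We work with the random set of limit points of the mixed strategies. In it we choose a point that minimizes a dual objective, evaluated with every shut-out trader at the *top* of its support. A martingale argument shows that the process either settles near this point or produces a better limit point, which is impossible.

**Take-Away Message** *In these games, constant-step Hedge clears the market without any substitutes condition and with both sides learning. No-swap regret need not.*

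### 1.1 Related Work

The closest work is [19]. Our game extends the single-buyer pricing game of Babaioff et al. [4], and contains the menu auctions of Bernheim and Whinston [6] restricted to profit-target bids. Bernheim and Whinston obtain the bidder-optimal core through an equilibrium refinement. We obtain it, up to the grid, from a standard learning algorithm.

Several papers prove convergence of standard algorithms when the learners compete on one side of a market. Deng et al. [11] and Bichler et al. [8] treat mean-based algorithms [9] in single-item first-price auctions and Bertrand competition. Ahunbay et al. [1] prove a time-average result for gradient ascent in first-price auctions. Bhawalkar et al. [7] treat multiplicative weights in budgeted procurement with a matroid constraint.

For two-sided markets and package auctions, convergence is known for dynamics built for the purpose. These include the double oral auction of Assadi et al. [2], which takes polynomially many steps, aspiration adjustment [17], offer and clock dynamics in trading networks [12], and the bidding axioms of Hoy et al. [16]. Basu and Sankararaman [5] study double auctions in which traders learn their own valuations.

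Exponential weights with decreasing step sizes converges in potential games [15]. Our constant-step Markov chain is the one studied by d'Andrea et al. [10], who prove almost sure convergence in strong coordination games and identify the possible limits in general games. We borrow their idea of using long streaks of one profile. Our escape argument is a stochastic relative of the Butler–McGehee lemma [13], and our dual objective is the Lyapunov function of Ausubel's auction [3].

## 2 Preliminaries and Results

We begin with one good and prices $\{0,\dots,k\}$. Unit sellers have integer costs $s_1\le s_2\le\cdots$, and unit buyers have integer values $b_1\ge b_2\ge\cdots$, all in this range. Let $\mathcal S(p)=|\{i:s_i\le p\}|$ and $\mathcal D(p)=|\{j:b_j\ge p\}|$. A *clearing price* satisfies $\mathcal S(p)=\mathcal D(p)$.

**Definition 1.** *In the* double auction, *seller $i$ asks a price in $\{s_i,\dots,k\}$ and buyer $j$ bids a price in $\{0,\dots,b_j\}$. Asks are sorted upward and bids downward, with ties going to the higher index. The $r$-th pair trades if its ask is at most its bid. Each trader transacts at its own quote, and the market operator keeps any spread.*

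A trader who trades receives its margin plus a fixed $\epsilon>0$. This is the convention of [19] that makes trading at cost better than not trading. Fixing each bid at $b_j$ gives exactly the sellers' game of [19], which we call the *one-sided game*.

### 2.1 General Pricing Games

Write $p(S)=\sum_{i\in S}p_i$.

**Definition 2.** *A* pricing game *has a finite set $N$ of traders. Trader $i$ has integer prices $\mathcal P_i=\{s_i,\dots,k_i\}$ and a strictly increasing gain $g_i:\mathcal P_i\to(0,\infty)$. The market has a valuation $v:2^N\to\mathbb R\cup\{-\infty\}$ with $v(\emptyset)=0$. At a profile $p$, the set that* trades *is*
$$X(p)=\operatorname{argmax}_{S\subseteq N}\ \{v(S)-p(S)\},$$
*with ties broken by a fixed order on sets. The payoff $U_i(p)$ is $g_i(p_i)$ if $i\in X(p)$, and $0$ otherwise.*

We say that price $a$ *trades against* $p_{-i}$ if $i\in X(a,p_{-i})$. The *efficient set* $W^\star=X(s)$ maximizes value minus cost.

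The double auction is a pricing game. A buyer's price is minus its bid, and $v(S)$ is $0$ if $S$ has equally many buyers and sellers and $-\infty$ otherwise. Ties favor larger sets and then higher indices.

**Definition 3.** *A profile $p$ is a* clearing vector *if $p_j=s_j$ for all $j\notin X(p)$. It is* maximal *if no $i\in X(p)$ has a higher price that trades against $p_{-i}$.*

Thus an offer is left unsold only if it is unwanted even at cost. This is Walrasian equilibrium between the traders and a single buyer with valuation $v$.

**Example 1.** Three sellers have prices $\{0,\dots,11\}$. Let $v(\{1,2\})=10$, $v(\{3\})=6$ and $v(\emptyset)=0$, with ties broken in this order and all other sets infeasible. The maximal clearing vectors are $(a,4-a,0)$ for $0\le a\le4$. The profile $(11,11,6)$ is an inefficient Nash equilibrium.

**Example 2.** Take the one-sided game with $k=1$, two sellers of cost $0$, and one buyer of value $1$. In the cycle $(0,0)\to(1,0)\to(1,1)\to(0,1)\to(0,0)$, the first mover is indifferent and every later mover gains. So pricing games need not have an ordinal potential.

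Adding small bonuses to $v$ along the tie-breaking order makes the maximizer unique at every profile without changing $X$. We assume this has been done, except in Section 4. Define
$$\Psi(p)=\max_S\ \{v(S)+p(N\setminus S)\}=v(X(p))+p(N\setminus X(p)).$$

**Lemma 1.** *Let $W=X(p)$.*

- *(a) If $q_i\le p_i$ on $W$ and $q_j\ge p_j$ off $W$, then $X(q)=W$.*
- *(b) If $i\in W$ and $a$ trades against $p_{-i}$, then $X(a,p_{-i})=W$.*
- *(c) If $q\le p$ and $q_j<p_j$ for some $j\notin W$, then $\Psi(q)<\Psi(p)$.*
- *(d) If $p$ is a clearing vector, then $W=W^\star$.*

*Proof.* In (a), the surplus advantage of $W$ over any other set can only grow. For (b), apply (a) starting from the higher of the two prices. In (c), the term of $W$ in the maximum strictly decreases, and the other terms were already smaller than $\Psi(p)$ and do not increase. For (d), apply (a) with $q=s$. $\square$

By (a), if a price trades against $p_{-i}$, then so does every lower price.

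### 2.2 The Hedge Algorithm

Trader $i$ runs Hedge [14] with a constant step size $\eta_i>0$ and an initial distribution $x_i^1$ of full support.

**Protocol 1:** At each round $t=1,2,\dots$

- Each trader $i$ independently draws $p_i^t\sim x_i^t$.
- Each trader $i$ learns which of its prices would have traded against $p_{-i}^t$.
- Each trader $i$ sets $x_i^{t+1}(a)\propto x_i^t(a)\exp\big(\eta_iU_i(a,p^t_{-i})\big)$.

The *state* $x^t=(x_i^t)_{i\in N}$ is a Markov chain on the compact set $\prod_i\Delta(\mathcal P_i)$. The update also makes sense at states without full support.

### 2.3 Our Results and Paper Organization

**Theorem 1.** *Run Protocol 1 in any pricing game. Almost surely there are a finite round $T_0$ and a maximal clearing vector $p^\star$ such that, for all $t\ge T_0$,*

1. *the set that trades is the efficient set $W^\star$, and*
2. *every $i\in W^\star$ posts $p_i^\star$.*

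No smaller set of limits would do.

**Theorem 2.** *Under Protocol 1, every maximal clearing vector is the limit $p^\star$ with positive probability.*

For one good, these theorems give the law of supply and demand.

**Corollary 1.** *Suppose that $\mathcal S(p)=\mathcal D(p)=m\ge1$ for some price $p$, and run Protocol 1.*

1. *In the one-sided game, almost surely, from some round on exactly the first $m$ sellers sell, all at the highest clearing price.*
2. *In the double auction, almost surely, from some round on exactly the first $m$ sellers and buyers trade, and they all quote the same fixed clearing price. Each clearing price occurs with positive probability.*

The second statement does not follow from the usual properties of learning algorithms. Recall that a mean-based algorithm [9] rarely plays an action whose cumulative payoff is far below the best.

**Proposition 1.** *In any double auction with all costs above $0$ and all values below $k$, there are no-swap regret algorithms, and also mean-based no-regret algorithms, under which no trade ever occurs.*

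*Proof.* If all asks are $k$ and all bids are $0$, then no trader has a quote that trades. Modify any algorithm so that it posts this extreme quote until the first round in which some quote would have traded. All quotes are tied until then, so the mean-based property is preserved, and regret changes by at most one round's gain. If everyone uses the modification, no trade occurs. $\square$

Finally, we give a bound that covers the standard no-regret tuning.

**Theorem 3.** *Consider a double auction with a unique clearing price $p^\star$ and $m=\mathcal S(p^\star)\ge1$. Run Protocol 1 from uniform distributions with a common step size $\eta\le1$. For every $\gamma>0$ there is $C_\gamma$, depending on the market but not on $\eta$, such that the following holds with probability at least $1-\gamma$. In all but $C_\gamma/\eta$ rounds, exactly the first $m$ sellers and buyers trade, and they all quote $p^\star$.*

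With $\eta=T^{-1/2}$, Hedge has regret $O(\sqrt T)$ over $T$ rounds, and Theorem 3 bounds the non-clearing rounds by $C_\gamma\sqrt T$.

Section 3 proves Theorem 1. Section 4 proves Corollary 1 and treats markets with many goods. Theorems 2 and 3 are proved in Appendices A and B.

## 3 Proof of Theorem 1

Let $\Omega$ be the random set of limit points of $(x^t)$. It is nonempty and closed. Write $\operatorname{supp}x=\prod_i\operatorname{supp}x_i$, and let $\mathcal F_t$ be the history before round $t$. A *trajectory* is a sequence of states and posted profiles.

We use two theorems of Lévy [21]. The zero-one law says that $\Pr[E\mid\mathcal F_t]\to\mathbf 1_E$ almost surely, for any event $E$ determined by the trajectory. The conditional Borel–Cantelli lemma says that, almost surely, events $E_t\in\mathcal F_{t+1}$ occur infinitely often exactly when $\sum_t\Pr[E_t\mid\mathcal F_t]=\infty$.

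**Lemma 2.** *Fix countably many measurable sets $B$ of trajectories. Almost surely, the following holds for every such $B$ and every $x\in\Omega$. If the probability of $B$ is bounded away from zero over all starting states near $x$, then there are rounds $t_r\to\infty$ such that $x^{t_r}\to x$ and the trajectory from $t_r$ onward lies in $B$.*

*Proof.* Let $A$ be a ball with rational center and radius, from every point of which $B$ has probability at least $c>0$. Let $E_r$ be the event that, for some $t\ge r$, we have $x^t\in A$ and the trajectory from $t$ lies in $B$. By the Markov property, $\Pr[E_r\mid\mathcal F_t]\ge c$ whenever $t\ge r$ and $x^t\in A$. By the zero-one law, almost surely all $E_r$ hold if $A$ is visited infinitely often. There are countably many pairs $(A,B)$, so this holds for all of them at once. Now take balls shrinking to $x$. $\square$

For $p\in\operatorname{supp}x$, define a state $x|p$ as follows. If some price in $\operatorname{supp}x_i$ trades against $p_{-i}$, replace $x_i$ by the point mass on the highest such price. Otherwise keep $x_i$.

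**Lemma 3.** *Almost surely, $x|p\in\Omega$ for all $x\in\Omega$ and $p\in\operatorname{supp}x$.*

*Proof.* Let $H_p$ be the Hedge update after profile $p$. It is continuous and preserves supports. Lemma 2, applied to the event that the first profile is $p$, gives $H_p(x)\in\Omega$. Hence all iterates $H_p^r(x)$ lie in $\Omega$. Since the gains are positive and strictly increasing, these iterates converge to $x|p$. $\square$

We now choose the limit point at which to study the process.

**Definition 4.** *A pair $(x,p)$ with $x\in\Omega$ and $p\in\operatorname{supp}x$ is* anchored *if $p_j=\max\operatorname{supp}x_j$ for all $j\notin X(p)$. It is* extremal *if, among anchored pairs, it lexicographically*

1. *minimizes $\Psi(p)$,*
2. *maximizes $p(N)$,*
3. *maximizes $\sum_{j\notin X(p)}|\operatorname{supp}x_j|$.*

Every $x\in\Omega$ forms an anchored pair with its *top profile* $(\max\operatorname{supp}x_i)_{i\in N}$. The three criteria take finitely many values, so an extremal pair exists.

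**Lemma 4.** *Almost surely there is an extremal pair $(y,p)$ with the following properties, where $W=X(p)$, $L=N\setminus W$ and $\ell_j=\min\operatorname{supp}y_j$.*

- *(a) If $(x,p)$ is anchored and $i\in W$, then no price above $p_i$ in $\operatorname{supp}x_i$ trades against $p_{-i}$.*
- *(b) For $i\in W$, the distribution $y_i$ is the point mass on $p_i$.*
- *(c) $X(p_W,\ell_L)=W$.*

*Proof.* Take any extremal pair $(\bar x,p)$.

If a price $a$ violated (a), then $X(a,p_{-i})=W$ by Lemma 1(b). The pair $(x,(a,p_{-i}))$ would be anchored, with the same $\Psi$ and a larger sum of prices. This proves (a).

Lemma 1(c) and the minimality of $\Psi(p)$ give the following fact.

$(\ast)$ *No point of $\Omega$ has a top profile $q\le p$ with $q_j<p_j$ for some $j\in L$.*

Let $y=\bar x|p$, which lies in $\Omega$. It satisfies (b) by (a). For $j\in L$, either $y_j=\bar x_j$ or $y_j$ is a point mass below $p_j$. Fact $(\ast)$ excludes the second option. Hence $(y,p)$ is also extremal.

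Suppose that (c) fails. Starting from $p$, lower the traders of $L$ to $\ell$ one at a time. Let $j$ be the first whose move changes the set that trades, and let $q\in\operatorname{supp}y$ be the profile just before that move. Then $X(q)=W$. Also $\ell_j$ trades against $q_{-j}$, since otherwise raising it back would change nothing, by Lemma 1(a).

Consider $y|q\in\Omega$. The traders of $W$ are unchanged. Each $j'\in L$ is either unchanged or concentrated on a price below $q_{j'}\le p_{j'}$, and the latter happens for $j$. This contradicts $(\ast)$. $\square$

The state $y$ is therefore a rest point of the chain. The actual process has full support, however, and prices outside $\operatorname{supp}y$ can regain weight. We must control which ones do.

Fix any $p$ and $\ell_L\le p_L$ with $X(p)=X(p_W,\ell_L)=W$, where $L=N\setminus W$. We *watch* the ratios
$$\rho_{i,a}=\frac{x_i(a)}{x_i(p_i)}\quad(i\in W,\ a\ne p_i),\qquad \rho_{j,a}=\frac{x_j(a)}{x_j(\ell_j)}\quad(j\in L,\ a<\ell_j).$$
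A watched pair $(i,a)$ is *promising* if $i\in L$, or if $i\in W$, $a>p_i$ and $a$ trades against $p_{-i}$. Round $t$ is *quiet* if $p^t_W=p_W$, $X(p^t)=W$, and for no $j\in L$ does $\ell_j$ trade against $p^t_{-j}$.

Let $K=\sum_i|\mathcal P_i|$ and $M=\max_ie^{\eta_ig_i(k_i)}$. A ratio grows by a factor of at most $M$ per round. Given a threshold $\xi\le1/(KM)$, start from a state $z$ whose watched ratios are below $\xi$. Let $\tau\le\infty$ be the first $t$ at which some watched ratio of $x^t$ is at least $\xi$.

Suppose that $t\le\tau$ and all rounds before $t$ are quiet. For $j\in L$, the unnormalized weights of prices $a\ge\ell_j$ are still $z_j(a)$. The weights of lower prices have not decreased, and each is at most $M\xi$. So the total weight $Z_j$ lies in $[1,1+|\mathcal P_j|M\xi]\subseteq[1,2]$, and
$$x_j^t\ge z_j/Z_j\ge z_j/2,\qquad x_j^t(>p_j)\le z_j(>p_j),\qquad x_i^t(p_i)\ge1/2\quad(i\in W).\tag{1}$$
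Here $x_j(>h)$ denotes the mass on prices above $h$.

**Lemma 5.** *For all such $p,\ell$ and all $\kappa\in(0,1)$, there are $0<\delta<\xi\le1/(KM)$ with the following property. Suppose that all watched ratios of $z$ are below $\delta$, and that $z_j(\ell_j)>\kappa$ and $z_j(>p_j)<\delta$ for all $j\in L$. Then, with probability at least $1/2$, the trajectory from $z$ is* good: *all rounds $t<\tau$ are quiet, and if $\tau<\infty$, then some promising pair has ratio at least $\xi$ at time $\tau$.*

We prove Lemma 5 in Section 3.1. First we use it to finish the theorem.

*Proof of Theorem 1.* Apply Lemma 2 to the sets of good trajectories, over all $p$, $\ell$ and rational $\kappa$. Take $(y,p)$ and $\ell$ from Lemma 4, and a rational $\kappa$ below every $y_j(\ell_j)$. The hypotheses of Lemma 5 hold in a neighborhood of $y$. So there are rounds $t_r\to\infty$ with $x^{t_r}\to y$, each of which starts a good trajectory.

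Suppose that all these trajectories have $\tau<\infty$. Along a subsequence, the same promising pair $(i,a)$ reaches $\xi$, and the states at time $\tau$ converge to some $y'\in\Omega$. By (1), the pair $(y',p)$ is anchored and $\operatorname{supp}y_j\subseteq\operatorname{supp}y'_j$ for all $j\in L$. Moreover $y'_i(a)\ge\xi\kappa/2>0$. If $i\in W$, this contradicts Lemma 4(a). If $i\in L$, then $a<\ell_i$ enlarges the support, which contradicts the third criterion of extremality.

Hence one of the trajectories has $\tau=\infty$. Let $T_0$ be its first round. All rounds from $T_0$ on are quiet, so $W$ trades at prices $p_W$ in each of them. It remains to show that $p^\star=(p_W,s_L)$ is a maximal clearing vector.

By (1), $x_j^t\ge x_j^{T_0}/2$ for all $j\in L$ and $t\ge T_0$, and $x^{T_0}$ has full support. By conditional Borel–Cantelli, the traders of $L$ post $s_L$ simultaneously in infinitely many rounds. Those after $T_0$ are quiet, so $X(p^\star)=W$. Thus $p^\star$ is a clearing vector, and $W=W^\star$ by Lemma 1(d).

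Finally, suppose that some $i\in W$ has a price $a>p_i$ that trades against $p^\star_{-i}$. By Lemma 1(b) and (a), it trades against $p^t_{-i}$ for every $t\ge T_0$. Then $\rho_{i,a}$ grows geometrically, which contradicts $\tau=\infty$. $\square$

### 3.1 The Escape Argument

The idea behind Lemma 5 is that a rare price gains weight whenever it *would* have traded, and this happens much more often than it is posted and trades. Its ratio is therefore likely to reach $\xi$ before the price disturbs the market.

*Proof of Lemma 5.* The constants $c>0$ and those in $O(\cdot)$ depend only on the game and the step sizes. Call round $t$ *live* if $t<\tau$ and all earlier rounds are quiet. This event belongs to $\mathcal F_t$. Put $q^t=(p_W,p_L^t)$.

Fix a watched pair $(i,a)$ with ratio $\rho^t$. Let $I_t$ indicate that $a$ trades against $q^t_{-i}$, and let $\pi_t=\mathbb E[I_t\mid\mathcal F_t]$. In a quiet round, the ratio is multiplied by $\alpha$ if $I_t=1$ and by $\beta$ if $I_t=0$, where
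$$(\alpha,\beta)=\begin{cases}\big(e^{\eta_ig_i(a)},\ 1\big)&i\in L,\\ \big(e^{\eta_i(g_i(a)-g_i(p_i))},\ e^{-\eta_ig_i(p_i)}\big)&i\in W.\end{cases}$$
Let $\hat\rho$ start at $\rho^1$, follow this rule in every live round, and stay constant otherwise. Then $\hat\rho^t\le M\xi$ always. Also $\hat\rho^t=\rho^t$ whenever $t\le\tau$ and all earlier rounds are quiet.

**Step 1: traders in $L$.** For $i\in L$, the conditional drift of $\hat\rho$ in a live round is $(\alpha-1)\rho^t\pi_t$. Since $\hat\rho\le M\xi$,
$$\mathbb E\sum_{t\text{ live}}\rho^t\pi_t=O(\xi).\tag{2}$$

If $X(q^t)\ne W$, then some $j\in L\cap X(q^t)$ has posted a price below $\ell_j$. Indeed, suppose not, and raise every $j\in L$ that is below $\ell_j$ up to $\ell_j$. These traders do not trade, so by Lemma 1(a) the set that trades is still $X(q^t)$. By Lemma 1(a) applied to $(p_W,\ell_L)$, that set is $W$.

Let $d_t=\Pr[X(q^t)\ne W\mid\mathcal F_t]$. A trader's own draw is conditionally independent of its indicators $I_t$, and $x_j^t(a)\le\rho^t_{j,a}$. Summing (2) over the watched pairs of $L$ therefore gives $\mathbb E\sum_{t\text{ live}}d_t=O(\xi)$.

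If $\ell_j$ trades against $q^t_{-j}$ and $j$ draws $\ell_j$, then $X(q^t)\ne W$. So by (1), in a live round, $\ell_j$ trades against $q^t_{-j}$ with conditional probability at most $2d_t/\kappa$. Hence the probability that some live round has $p^t_W=p_W$ but is not quiet is $O(\xi/\kappa)$.

**Step 2: lower prices of traders in $W$.** Let $i\in W$ and $a<p_i$. Every quiet round has $I_t=1$, and $\alpha<1$. So $\sum_{t\text{ live}}\rho^t=O(\delta)$, and this ratio cannot reach $\xi$ through quiet rounds.

**Step 3: higher prices of traders in $W$.** Let $i\in W$ and $a>p_i$, so that $\beta<1<\alpha$. Define $u,u'\in(0,1)$ by
$$u\alpha+(1-u)\beta=1,\qquad u'\sqrt\alpha+(1-u')\sqrt\beta=1.$$
Strict convexity of the square gives $u'\alpha+(1-u')\beta>1$, so $u<u'$.

By (1), in live rounds the conditional law of $p_L^t$ is within total variation distance $KM\xi$ of its initial law. Choose $\xi$ so small that $KM\xi\le(u'-u)/4$ for all these pairs. Then $|\pi_t-\pi_1|\le(u'-u)/4$ in live rounds. There are two cases.

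- If $\pi_1\ge(u+u')/2$, then $\hat\rho$ has drift at least $c\rho^t$ in live rounds. Since $\hat\rho\le M\xi$, we get $\mathbb E\sum_{t\text{ live}}\rho^t=O(\xi)$.
- Otherwise $\sqrt{\hat\rho}$ is a nonnegative supermartingale with drift at most $-c\sqrt{\rho^t}$ in live rounds. Since $\rho^t\le1$ there, $\mathbb E\sum_{t\text{ live}}\rho^t=O(\sqrt\delta)$. By the maximal inequality, $\hat\rho$ reaches $\xi$ with probability at most $\sqrt{\delta/\xi}$.

A pair that is not promising falls in the second case once $\delta$ is small. To see this, suppose that $\ell_L\le p^1_L\le p_L$. Then $X(q^1)=W$. If also $I_1=1$, then Lemma 1(b) and (a) show that $a$ trades against $p_{-i}$, so the pair is promising. For a pair that is not promising, $I_1=1$ thus requires some $j\in L$ to draw outside $[\ell_j,p_j]$, which gives $\pi_1\le K\delta$.

**Step 4: conclusion.** The conditional probability of $p_W^t\ne p_W$ is at most the sum of the watched ratios of $W$. By Steps 1–3, some live round fails to be quiet with probability $O(\xi/\kappa+\sqrt\delta)$. If no live round fails, then all rounds before $\tau$ are quiet. The probability that this happens and a pair that is not promising reaches $\xi$ at time $\tau$ is at most $K\sqrt{\delta/\xi}$. Choosing first $\xi$ and then $\delta$ small makes the total at most $1/2$. $\square$

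## 4 Applications

It remains to identify the maximal clearing vectors in specific markets. In this section $v$ is unperturbed.

*Proof of Corollary 1.* Put $s_{m+1}=k+1$ if there are only $m$ sellers, and $b_{m+1}=-1$ if there are only $m$ buyers. The clearing prices are the integers in the nonempty interval
$$\big[\max(s_m,\,b_{m+1}+1),\ \min(b_m,\,s_{m+1}-1)\big].$$
The set $W^\star$ consists of the first $m$ traders on each side. By Lemma 1(d) and the tie-breaking rule, a profile is a clearing vector exactly when the other traders quote their costs and values and, within $W^\star$,

- every ask is at most $s_{m+1}-1$,
- every bid is at least $b_{m+1}+1$, and
- every ask is at most every bid.

In the one-sided game, maximality forces every ask in $W^\star$ to equal $\min(b_m,s_{m+1}-1)$, the highest clearing price.

In the double auction, let $A$ be the highest ask and $B$ the lowest bid in $W^\star$. Maximality says that all asks in $W^\star$ equal $\min(B,s_{m+1}-1)$ and all bids in $W^\star$ equal $\max(A,b_{m+1}+1)$. If $A<B$, then $A=s_{m+1}-1\ge b_{m+1}+1=B$, a contradiction. So all $2m$ traders quote one price, and it lies in the interval. Conversely, every price in the interval gives a maximal clearing vector. Now apply Theorems 1 and 2. $\square$

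**Assignment markets.** Seller $i$ owns an item of cost $c_i$, and unit-demand buyer $j$ values it at $h_{ij}$. Let $w_{ij}=h_{ij}-c_i$. Each trader chooses a margin in $\{0,\dots,k\}$, where $k\ge\max w_{ij}$. Seller $i$ asks $c_i+p_i$, and buyer $j$ bids $h_{ij}-p_j$ for each item $i$. The market executes a matching that maximizes total bids minus asks.

This is the pricing game in which $v(S)$ is the largest $w$-weight of a perfect matching of $S$, or $-\infty$ if there is none. By Shapley and Shubik [18], the competitive equilibrium payoffs are the vectors $y\ge0$ with $y_i+y_j\ge w_{ij}$ for all $i,j$ and $y(N)=\max_Sv(S)$.

**Corollary 2.** *Run Protocol 1 in an assignment market. Almost surely, from some round on the matching is efficient, and the limit margins satisfy $p_i^\star\le y_i\le p_i^\star+1$ for all $i\in N$ and some competitive equilibrium payoff vector $y$.*

*Proof.* Let $p=p^\star$ and $\sigma=v(W^\star)-p(W^\star)$. Then $\sigma$ is the maximum weight of a matching under the weights $w_{ij}-p_i-p_j$. Bipartite matching duality gives $z\ge0$ with $z_i+z_j\ge w_{ij}-p_i-p_j$ and $z(N)=\sigma$. Since $p$ vanishes off $W^\star$, the vector $y=p+z$ is a competitive payoff vector. Complementary slackness gives $y_i\le k$.

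Suppose that $z_i>1$. Every set omitting $i$ has surplus at most $\sigma-z_i<\sigma-1$. So $i\in W^\star$, and $i$ still trades at the price $p_i+1\le k$. This contradicts maximality. $\square$

**Package auctions.** Bidder $i$ has an arbitrary value $h_i(Q)$ for each bundle $Q$ of items. It chooses a profit target $p_i\in\{0,\dots,k\}$ and bids $h_i(Q)-p_i$ on every nonempty bundle. The auctioneer maximizes revenue, and winners pay their bids.

Here $v(S)$ is the largest value of giving disjoint nonempty bundles to exactly the bidders in $S$, and we take $k>\max_Sv(S)$. Nonnegative bidder payoffs $p$ and revenue $\sigma$ lie in the *core* if $\sigma+p(N)=\max_Sv(S)$ and $\sigma+p(S)\ge v(S)$ for all $S$.

**Corollary 3.** *Run Protocol 1 in this auction. Almost surely, from some round on the allocation is efficient and the payoffs form a fixed point of the core set, that is, the same core allocation in every round. No transfer of more than one tick from the auctioneer to a bidder stays in the core.*

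*Proof.* Let $\sigma=v(W^\star)-p^\star(W^\star)$. The core conditions hold because $p^\star$ is a clearing vector. A transfer to a loser violates the constraint of $W^\star$. For a winner $i$ we have $p_i^\star\le v(W^\star)<k$, so maximality gives a set omitting $i$ with surplus at least $\sigma-1$. A transfer to $i$ of more than one tick violates the constraint of that set. $\square$

## 5 Conclusion

We have shown that constant-step Hedge clears every pricing game, and we have determined exactly which prices it can reach. This settles the question about Hedge in [19] for constant step sizes, as used in that paper's experiments. It also extends the learning explanation of supply and demand to learning buyers and to complements, where correlated equilibrium no longer implies clearing.

**Limitations** Theorem 1 gives no bound on $T_0$, and its proof relies on events that may be very rare. Theorem 3 needs a unique clearing price, and its constant may grow very quickly with the size of the market. All our convergence results use full feedback, one posted number per trader, and a surplus-maximizing market rule. We do not treat bandit feedback or step sizes that decrease during play.

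## A Proof of Theorem 2

Let $p$ be a maximal clearing vector, $W=W^\star$ and $L=N\setminus W$. For each $i\in W$ with $p_i<k_i$, let $q^i=(p_i+1,p_{-i})$. By maximality, $i\notin X(q^i)$. Let $J=L\cap\bigcup_iX(q^i)$.

No $j\in L$ has a price above $s_j$ that trades against $q^i_{-j}$. Indeed, compared with $p$, such a price makes every set containing $j$ lose at least one unit of surplus, while the unique maximizer $W$ loses exactly one.

Every finite sequence of profiles has positive probability. Condition on play beginning with $R$ copies of each $q^i$, followed by $R'$ copies of $p$. In these rounds, a trader $j\in J$ gains weight only on $s_j$, and does so at least $R$ times. So $x_j(s_j)\to1$ as $R\to\infty$, uniformly in $R'$. For $i\in W$, the price $p_i$ is the unique best reply to $p_{-i}$. So for fixed $R$, all ratios $\rho_{i,a}=x_i(a)/x_i(p_i)$ with $a\neq p_i$ tend to $0$ as $R'\to\infty$.

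Now consider later rounds, for as long as $W$ posts $p_W$. By Lemma 1(a), the set that trades is $W$ whatever $L$ posts, so the distributions of $L$ do not change. For $a<p_i$, the ratio $\rho_{i,a}$ shrinks by a fixed factor in each round. For $a>p_i$, it shrinks by a fixed factor whenever $J$ posts $s_J$, by Lemma 1(a) applied to $q^i$. Otherwise it grows by a factor of at most $M$.

For large $R$, every ratio is therefore multiplied in expectation by at most $1-c$ in each such round, for some $c>0$. The probability that some member of $W$ ever posts another price is then at most $\sum_{i,a}\rho_{i,a}/c$, with the ratios evaluated at the end of the initial sequence. For large $R'$ this is below $1$. $\square$

## B Proof of Theorem 3

We eliminate high prices one level at a time, in the spirit of the dual solution of [19] and the iterated potentials of [1]. The constants $c,C>0$ and those in $O(\cdot)$ depend only on the market.

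**Step 1: an inequality for one seller.** Fix a seller $i$ and a price $h\in\mathcal P_i$. Let $\theta^t$ be the highest price that trades against $p^t_{-i}$, or $-\infty$ if there is none. Define
$$\Phi^t=-\log x_i^t(\le h),\qquad A(i,h)=\sum_tx_i^t\big((h,\theta^t]\big),\qquad B(i,h)=\sum_tx_i^t(>h)\,\mathbf 1[\theta^t\ge h].$$
By conditional independence, $\mathbb EA(i,h)$ is the expected number of rounds in which $i$ trades above $h$. Likewise, $\mathbb EB(i,h)$ is the expected number in which $i$ asks above $h$ and would have traded at $h$.

Let $Z^-$ and $Z^+$ be the averages of $e^{\eta U_i(a,p^t_{-i})}$ under $x_i^t$, conditioned on $a\le h$ and on $a>h$ respectively. (If $h=k$, all three quantities above vanish.) Then
$$\Phi^{t+1}-\Phi^t=\log\big(x_i^t(\le h)+x_i^t(>h)Z^+/Z^-\big)\le x_i^t(>h)\,(Z^+/Z^--1).$$
If $\theta^t<h$, then $Z^+=1\le Z^-$, and the right side is at most $0$. If $\theta^t\ge h$, then $Z^-\ge e^{\eta\epsilon}$, and the right side is at most $-c\eta\,x_i^t(>h)+C\eta\,x_i^t((h,\theta^t])$. Summing over rounds, and using $\Phi^t\ge0$ and $\Phi^1\le\log(k+1)$, gives
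$$\max\Big\{\sup_t\Phi^t,\ c\eta B(i,h)\Big\}\le\log(k+1)+C\eta A(i,h).\tag{3}$$

**Step 2: trades above $p^\star$ are rare.** Say that $(a,i)$ is *ahead of* $(a',j)$ if $a<a'$, or if $a=a'$ and $i>j$. We claim that, for each $a>p^\star$, seller $i$ trades at $a$ in $O(1/\eta)$ rounds in expectation. We use induction along this order, starting from the last pair.

In a round in which $i$ trades at $a$, there are at most $\mathcal D(p^\star+1)$ trades. We have $\mathcal D(p^\star+1)\le m$, and uniqueness of $p^\star$ gives $\mathcal D(p^\star+1)<\mathcal S(p^\star+1)$.

- If $i>m$, then some seller $j\le m$ does not trade, and $s_j<a$.
- If $i\le m$, then some seller $j$ with $s_j\le p^\star+1$ does not trade, and either $s_j<a$ or $j>m\geq i$.

In both cases $(s_j,j)$ is ahead of $(a,i)$. Let $h$ be the highest price with $(h,j)$ ahead of $(a,i)$. Then $j$ asked above $h$, and it would have traded at $h$.

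All pairs $(a',j)$ with $a'>h$ are behind $(a,i)$, so $\mathbb EA(j,h)=O(1/\eta)$ by induction. By (3), $\mathbb EB(j,h)=O(1/\eta)$. Summing over $j$ proves the claim.

Applying (3) with $h=p^\star$ now gives, for every seller $i\le m$,
$$\mathbb E\sup_t\big[-\log x_i^t(\le p^\star)\big]=O(1),\qquad \mathbb EB(i,p^\star)=O(1/\eta).\tag{4}$$
The reflection $a\mapsto k-a$ exchanges sellers and buyers, so the mirror statements hold for buyers $j\le m$.

**Step 3: asks above $p^\star$ and bids below $p^\star$ are rare.** Let $\mu_t$ be the probability, given $\mathcal F_t$, that the first $m$ buyers all bid at least $p^\star$. When they do, every seller $i\le m$ would trade at $p^\star$. Hence
$$\mathbb E\sum_t\mu_t\,\mathbf 1[p_i^t>p^\star]\le\mathbb EB(i,p^\star)=O(1/\eta).$$
By (4) for the buyers, $\mathbb E\sup_t[-\log\mu_t]=O(1)$. The same bounds hold with the sides exchanged.

Call a round *exceptional* if one of the first $m$ sellers asks above $p^\star$ or one of the first $m$ buyers bids below $p^\star$. By Markov's inequality there is a constant $R$, independent of $\eta$, such that with probability at least $1-\gamma/2$ at most $R/\eta$ rounds are exceptional.

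**Step 4: asks below $p^\star$ and bids above $p^\star$ are rare.** Let $G$ be the largest gain, and fix a seller $i\le m$ and a price $a<p^\star$. The ratio $x_i^t(a)/x_i^t(p^\star)$ starts at $1$. It is multiplied by at most $e^{\eta G}$ in an exceptional round, and by at most $e^{-\eta}$ in any other round.

So, as long as at most $R/\eta$ exceptional rounds have occurred, $x_i^t(a)\le e^{(G+1)R}e^{-\eta(t-1)}$. The expected number of such rounds in which $i$ asks $a$ is at most $2e^{(G+1)R}/\eta$. The same holds for bids above $p^\star$ by the first $m$ buyers.

A further application of Markov's inequality gives $C_\gamma$ such that, with probability at least $1-\gamma$, the first $m$ sellers and buyers all quote $p^\star$ in all but $C_\gamma/\eta$ rounds. In those rounds exactly these traders trade, because every other ask is above $p^\star$ and every other bid is below it. $\square$
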